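# How Many Inputs Must Interact for Kernel Smoothing to Match Gaussian Process Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel smoother weights each target according to the position of one input, whereas every weight in Gaussian process (GP) regression depends on all the inputs. We study the smoothers in between, whose terms involve at most $m$ inputs at a time. For a Matérn-type prior of smoothness $\nu$ and random inputs in $\mathbb R^D$, we show that a fixed order $m$ comes within a constant factor of the GP error at every density and every noise level, including zero. The least such order is $\binom{\lfloor\nu\rfloor+D}{D}+1$ for $D\ge2$, but $\lfloor\nu\rfloor+\lfloor2\nu\rfloor+2$ on the line. For Matérn kernels the factor tends to one as $m$ grows, uniformly in density and noise. For the squared exponential kernel no finite order suffices.

## 1 Introduction

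Let $\eta$ be drawn from a zero-mean stationary GP on $\mathbb R^D$ with covariance $k$ and power spectrum $S$. The inputs $\mathcal X=\{x_i\}$ form a Poisson process of density $\rho$, and the targets $y_i$ are the values $\eta(x_i)$ plus independent Gaussian noise of variance $\sigma^2\ge0$. We predict $\eta(0)$, and write $\epsilon_{\rm GP}$ for the mean squared error of GP regression, averaged over prior, inputs and noise.

The GP weights are well described by Silverman's equivalent kernel (EK) [1]. Sollich and Williams [2] found, however, that smoothing with the EK can be worse than GP regression by a factor of the order of the signal-to-noise ratio $k(0)/\sigma^2$. They attributed this to the way in which neighbouring inputs modify each other's weights. We ask how many inputs have to be considered together to remove that factor.

A *smoother of order $m$* is a predictor

$$\hat f=\sum_i W(x_i;\mathcal X\setminus x_i)\,y_i,\qquad W(x;\mathcal X)=\sum_{X\subset\mathcal X,\ |X|<m}h(x;X).\tag{1}$$

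The function $h$ is bounded and compactly supported in all its variables, and may depend on $k$, $\rho$ and $\sigma^2$. Let $\epsilon_m$ be the infimum of the error over these smoothers. Admitting their mean-square limits does not change it. Order one is kernel smoothing, and $m$ successive passes of kernel smoothing, with arbitrary fixed kernels, have order at most $m$. Our subject is

$$\mathcal R_m=\sup_{\rho>0,\ \sigma^2\ge0}\ \epsilon_m/\epsilon_{\rm GP}.$$

For Matérn kernels we prove that $\mathcal R_m\to1$ as $m\to\infty$, and that $\mathcal R_m$ is finite exactly when $m\ge m_*$, where

$$m_*=\begin{cases}\lfloor\nu\rfloor+\lfloor2\nu\rfloor+2,&D=1,\\[2pt] \binom{\lfloor\nu\rfloor+D}{D}+1,&D\ge2.\end{cases}\tag{2}$$

| | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| $D=1$ | 3 | 6 | 9 |
| $D=2$ | 2 | 4 | 7 |
| $D=3$ | 2 | 5 | 11 |

Thus pair corrections suffice only when $\nu<\min(1,D/2)$, and for the three usual Matérn kernels the line needs a higher order than the plane.

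Optimal convergence rates, with and without noise, are well understood [3, 4]. Our concern is the order at which they become attainable. Corrections of higher order appear in twicing and boosting [5, 6], and in the estimation of integrals and other functionals [7, 8]. Recent work on attention networks approximates the GP solve with a depth that grows with the condition number [9], or attains the minimax rate at fixed noise with a depth logarithmic in the sample size [10]. The order (2) depends on neither quantity. Our formulation follows the idea of low-degree estimation [11]. The use of an orthogonal expansion with a dual certificate has precedents in [12] and in the truncated resolvent method of [13].

Section 2 gives a variational formula for $\epsilon_m$. Section 3 proves (2) and treats the squared exponential kernel, and section 4 shows that $\mathcal R_m\to1$.

## 2 Finite-Order Smoothers and Their Learning Curves

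Let $\mathcal H$ be the RKHS of $k$, with norm $\|u\|_{\mathcal H}^2=\int|\tilde u(s)|^2/S(s)\,ds$, and put $k_x=k(\cdot-x)$. For fixed inputs, weights $W_i$ give the error

$$\Big\|k_0-\sum_iW_ik_{x_i}\Big\|_{\mathcal H}^2+\sigma^2\sum_iW_i^2 .\tag{3}$$

The posterior variance $V(\mathcal X)$ is the infimum of (3) over finitely supported weights, and $\epsilon_{\rm GP}=\mathbb EV$. By the Cauchy–Schwarz inequality,

$$u(0)^2\le V(\mathcal X)\Big(\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_iu(x_i)^2\Big),\qquad u\in\mathcal H.\tag{4}$$

When $\sigma=0$, a quantity divided by $\sigma^2$ is read as $0$ if it vanishes and as $\infty$ otherwise.

Define a measure on finite subsets of $\mathbb R^D$ by

$$\int F\,d\mu=\sum_{j\ge0}\frac{\rho^j}{j!}\int F(\{x_1,\dots,x_j\})\,dx_1\cdots dx_j.$$

We use two facts about Poisson processes [14].

- The Mecke formula states that $\mathbb E\sum_{x\in\mathcal X}G(x,\mathcal X\setminus x)=\rho\int\mathbb EG(x,\mathcal X)\,dx$.
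- The Fock coefficients $\hat F(X)=\mathbb E\sum_{X'\subset X}(-1)^{|X\setminus X'|}F(\mathcal X\cup X')$ define an isometry from the square-integrable functions of $\mathcal X$ onto $L^2(\mu)$. If they vanish for large $|X|$, then for almost every $x$ the variable $F(\mathcal X\cup x)$ is square integrable, with coefficients $\hat F(X)+\hat F(X\cup x)$. This extends coordinatewise to $\mathcal H$-valued $F$.

A *family of order $m$* measurably assigns a function $u_X\in\mathcal H$ to each set $X$ with $|X|\le m$. We call $|X|$ the *level*. The *defect* of the family is

$$v(x;X)=u_X(x)+u_{X\cup x}(x),\qquad |X|<m,$$

and its *cost* is

$$\mathcal N(u)=\int_{|X|\le m}\|u_X\|_{\mathcal H}^2\,d\mu+\frac{\rho}{\sigma^2}\int_{|X|<m}\int v(x;X)^2\,dx\,d\mu .$$

**Proposition 1** *The error $\epsilon_m$ is the maximum of $u_\emptyset(0)^2$ over families of order $m$ with $\mathcal N(u)\le1$.*

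Proof: Let $g(x;X)=\int h(x;X\cup X')\,d\mu(X')$ be the Fock coefficients of $W(x;\cdot)$. The relation between $h$ and $g$ is triangular with unit diagonal, so $g$ also ranges over all bounded, compactly supported functions on $|X|<m$. By the Mecke formula, $\sum_iW_ik_{x_i}$ has coefficients

$$(Ag)(X)=\rho\int g(x;X)k_x\,dx+\sum_{x\in X}g(x;X\setminus x)k_x ,$$

and $\mathbb E\sum_iW_i^2=\rho\iint g^2\,dx\,d\mu$. Hence $\epsilon_m$ is the squared distance from $(k_01_{X=\emptyset},0)$ to the subspace $\{(Ag,\sigma g)\}$ of $L^2(\mu;\mathcal H)\oplus L^2(\rho\,dx\,d\mu)$, where the two summands are restricted to $|X|\le m$ and $|X|<m$ respectively.

This distance is the largest inner product of $(k_01_{X=\emptyset},0)$ with a unit vector $(u,w)$ orthogonal to the subspace. That inner product is $u_\emptyset(0)$. Since $\int\langle u_X,Ag(X)\rangle\,d\mu=\rho\iint gv\,dx\,d\mu$, orthogonality means $v+\sigma w=0$. □

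For $m=1$ we can minimize over the functions $u_{\{x\}}$. This leaves the cost $\|u_\emptyset\|_{\mathcal H}^2+\rho\int u_\emptyset^2\,dx/(\sigma^2+k(0))$, so that

$$\epsilon_1=\int\Big[\frac1{S(s)}+\frac{\rho}{\sigma^2+k(0)}\Big]^{-1}ds .$$

This is the EK learning curve [2, eq. (15)] with the signal variance added to the noise. The loss at low noise therefore cannot be removed by choosing a better smoothing kernel.

## 3 The Critical Order for Matérn and Related Kernels

In sections 3.1–3.3 we assume that, for some $\nu>0$,

$$c(1+|s|)^{-2\nu-D}\le S(s)\le C(1+|s|)^{-2\nu-D}.\tag{5}$$

The letters $c,C$ denote positive constants depending only on $S$ and $D$, whose values may change. Put

$$\kappa=\lfloor\nu\rfloor,\qquad Q=\binom{\kappa+D}{D},\qquad\delta=\max\big\{\rho^{-1/D},(\sigma^2/\rho)^{1/(2\nu+D)}\big\}.$$

Let $e_1,\dots,e_Q$ be the monomials of degree at most $\kappa$, ordered by degree.

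**Proposition 2** *Assume (5), and let $m_*$ be given by (2).*

*(i) If $m\ge m_*$, then for all $\rho>0$ and $\sigma^2\ge0$,*

$$c\min(\delta,1)^{2\nu}\le\epsilon_{\rm GP}\le\epsilon_m\le C\min(\delta,1)^{2\nu}.$$

*(ii) If $m<m_*$ and $\sigma=0$, then $\epsilon_m/\epsilon_{\rm GP}\to\infty$ as $\rho\to\infty$. For non-integer $\nu$ the ratio is at least $c\rho^c$ for large $\rho$, except that for $D=1$ and half-integer $\nu$ the bound is $c\log\rho$.*

### 3.1 Rescaling

Write $[u]^2=\int|s|^{2\nu+D}|\tilde u(s)|^2ds$. By (5), $\|u\|_{\mathcal H}^2$ is comparable to $[u]^2+\int u^2$. Also $[u(\cdot/r)]=r^{-\nu}[u]$. Fix a smooth function $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius 2.

For the first inequality in (i), apply (4) to $u=\chi(\cdot/\delta_1)$, where $\delta_1=\min(\delta,1)$. We have $\|u\|^2_{\mathcal H}\le C\delta_1^{-2\nu}$. If $\delta=\rho^{-1/D}$, then with probability at least $c$ no input lies in the support of $u$. Otherwise $\sigma^{-2}\mathbb E\sum_iu(x_i)^2\le C\rho\delta_1^D/\sigma^2\le C\delta_1^{-2\nu}$, and Jensen's inequality applies. In both cases $\mathbb EV\ge c\delta_1^{2\nu}$.

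The remaining claims involve two quantities that are free of $\rho$ and $\sigma$:

$$\mathcal E=\sum_{j\le m}\int_{|X|=j}[u_X]^2dX+\sum_{j<m}\int_{|X|=j}\int|v|^2dx\,dX,\qquad\mathcal M=\sum_{j\le m}\int_{|X|=j}\int|u_X|^2dx\,dX .$$

**Proposition 3** *Every family of order $m_*$ with $\mathcal E\le1$ and $\mathcal M<\infty$ has $|u_\emptyset(0)|\le C$, where $C$ does not depend on $\mathcal M$.*

This implies the rest of (i). Given a family of order $m_*$ with $\mathcal N(u)\le1$, put $\bar u_X(x)=\delta^{-\nu}u_{\delta X}(\delta x)$. Since $\delta^{-D}\le\rho$ and $\delta^{-2\nu-D}\le\rho/\sigma^2$, a change of variables gives $\mathcal E(\bar u)\le C$. Thus $u_\emptyset(0)^2\le C\delta^{2\nu}$, and Proposition 1 yields $\epsilon_{m_*}\le C\delta^{2\nu}$. Finally, $\epsilon_m$ is non-increasing in $m$ and at most $k(0)$.

### 3.2 Sufficiency of the critical order

To prove Proposition 3 we move a fixed number of points outwards through a geometric sequence of scales. A point left behind either disappears or becomes an approximate zero of the function being followed. Enough zeros force that function to be small.

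Let $m=m_*$. The number $b$ of moving points and the number $q$ of zeros to be collected are

$$\begin{aligned}D=1:&\quad b=\lfloor2\nu\rfloor+1,&&q=Q,&&m=q+b;\\ D\ge2:&\quad b=\tbinom{\kappa+D-1}{D-1},&&q=Q-b,&&m=q+b+1.\end{aligned}$$

For $D\ge2$, $q$ counts the monomials of degree below $\kappa$, and $b\ge\kappa+1$. In both cases we can therefore fix $\alpha$ with $\nu<\alpha<\min(\kappa+1,bD/2)$. Put $\gamma=bD/2-\alpha>0$.

**Polynomial approximation.** Let $Tu$ be the Taylor polynomial at $0$, of degree $\kappa$, of the part of $u$ with frequencies $|s|\le1$. The corresponding Taylor remainder of $e^{i\theta}$ is at most $2|\theta|^\alpha$. For $r\ge1$ and $|x|\le r$, the Cauchy–Schwarz inequality then gives

$$|u(x)-Tu(x)|\le\int_{|s|>1}|\tilde u|\,ds+Cr^\alpha\int_{|s|\le1}|s|^\alpha|\tilde u|\,ds\le Cr^\alpha[u].\tag{6}$$

The coefficients of $Tu$ are bounded by $C\|u\|_{L^2}$.

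**Interpolation across scales.** There are balls $E_1,\dots,E_m$ inside the unit ball, and a number $\lambda_0\ge2$, with the following property. Let $\lambda\ge\lambda_0$. For $i\le Q$ let $x_i=r_i\xi_i$, where the $r_i$ are powers of $\lambda$ and the $\xi_i$ lie in different balls. Then every polynomial $P$ of degree at most $\kappa$ satisfies

$$\sup_{|x|\le r}|P(x)|\le C\sum_i(r/r_i)^\kappa|P(x_i)|,\qquad r\ge\max_ir_i.\tag{7}$$

If $\kappa\ge1$, the same holds for degree $\kappa-1$ and the corresponding number of points.

To see this, expand

$$\det[e_a(x_i)]=\sum_\pi\operatorname{sgn}(\pi)\prod_ir_i^{\deg e_{\pi(i)}}\prod_ie_{\pi(i)}(\xi_i).$$

Let $\Lambda$ be the largest product of radii that occurs. Every smaller one is at most $\Lambda/\lambda$. The coefficient of $\Lambda$ is a nonzero polynomial in the $\xi_i$, since different permutations give different monomials. Only finitely many such polynomials can arise. Choosing generic centres, small balls and a large $\lambda_0$ therefore gives $|\det|\ge c\Lambda$. Replacing $x_i$ by a point of norm at most $r$ gives a determinant of size at most $C(r/r_i)^\kappa\Lambda$. Lagrange's formula now yields (7).

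In the proof below, $C$ is independent of $\lambda$, while $C_\lambda$ may depend on it.

Proof of Proposition 3: A *site* has a scale $n\ge1$ and a colour $a\le m$. It carries a random point uniform in $\lambda^nE_a$, and these points are independent. We write $x$ both for a site and for its point, and put $r_x=\lambda^n$.

Consider disjoint sets $X,Z$ of sites whose colours are all different. Define

$$F_{X,Z}=\sum_{X'\subset X}u_{X'\cup Z},\qquad P_{X,Z}=TF_{X,Z},\qquad\omega(Z)=\prod_{z\in Z}r_z^{-D/2}.$$

Let rms denote the root mean square over the random points, and let $\|P\|_r=\operatorname{rms}\sup_{|x|\le r}|P(x)|$.

The points of $X'\cup Z$ have joint density at most $C\omega(Z)^2$. Hence $\operatorname{rms}[F_{X,Z}]\le C\omega(Z)$, and

$$\|P_{X,Z}\|_r\le C\mathcal M^{1/2}r^\kappa\omega(Z),\qquad r\ge1.\tag{8}$$

For $x\in X$ we have $F_{X,Z}(x)=\sum_{X'\subset X\setminus x}v(x;X'\cup Z)$, which also has rms at most $C\omega(Z)$. By (6),

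$$\operatorname{rms}P_{X,Z}(x)\le Cr_x^\alpha\,\omega(Z),\qquad x\in X.\tag{9}$$

If $z$ is a site of an unused colour, the definition gives

$$P_{X\cup z,Z}=P_{X,Z}+P_{X,Z\cup z}.\tag{10}$$

Since $z$ is independent of $P_{X,Z}$, equivalence of norms on polynomials gives $\|P_{X,Z}\|_{r_z}\le C\operatorname{rms}P_{X,Z}(z)$. Evaluating (10) at $z$ and using (9), we obtain

$$\|P_{X,Z}\|_{r_z}\le C\|P_{X,Z\cup z}\|_{r_z}+Cr_z^\alpha\,\omega(Z).\tag{11}$$

*Step 1: collecting zeros.* For $n\ge b$, consider the pairs in which $Z$ has one site at each of the scales $n-b+1,\dots,n$, and all scales in $X$ are at most $n-b$. Let $A_n$ be the largest value of $\|P_{X,Z}\|_{\lambda^n}$ with $|X|<q$, taken to be zero if $q=0$. Let $B_n$ be the largest value with $|X|=q$. By (6) and $b$ applications of (11),

$$|u_\emptyset(0)|\le C(A_b+B_b)+C_\lambda.$$

If $|X|<q$, an unused colour is available. Add a site $z$ of that colour at scale $n+1$. Let $z_0$ be the site of lowest scale in $Z$, and put $Z'=(Z\cup z)\setminus z_0$. By (10), $P_{X,Z\cup z}=P_{X\cup z_0,Z'}-P_{X,Z'}$. Both pairs on the right belong to stage $n+1$, so (11) gives

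$$A_n\le C(A_{n+1}+B_{n+1})+C_\lambda\lambda^{-\gamma n}.$$

Steps 2 and 3 will show that, for large $\lambda$,

$$B_n\le C_\lambda\lambda^{-\gamma n}.\tag{12}$$

The number $A^*=\sup_n\lambda^{\gamma n}A_n$ is finite by (8), and then satisfies $A^*\le C\lambda^{-\gamma}A^*+C_\lambda$. Fixing $\lambda$ large enough that $C\lambda^{-\gamma}\le1/2$ bounds $A^*$ independently of $\mathcal M$, and proves the proposition.

*Step 2: proof of (12) for $D=1$.* Here $|X|=Q$. Equations (7) and (9) give $\|P_{X,Z}\|_{\lambda^n}\le C\lambda^{n\alpha}\omega(Z)\le C_\lambda\lambda^{-\gamma n}$.

*Step 3: proof of (12) for $D\ge2$.* Fix $n$ and a set $X$ occurring in $B_n$. Let $P^\circ$ denote the homogeneous part of $P$ of degree $\kappa$. Apply (7) in degree $\kappa-1$ to $P-P^\circ$ at the points of $X$, and use (9). For any $Z$ this gives

$$\|P_{X,Z}\|_r\le Cr^\kappa\|P^\circ_{X,Z}\|_1+Cr^\alpha\omega(Z),\qquad r\ge\lambda^{n-b}.\tag{13}$$

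For $\kappa=0$ this inequality is trivial.

For $N\ge n$, let $G_N$ be the largest value of $\|P^\circ_{X,Z}\|_1$ over sets $Z$ of $b$ sites with scales in $(n-b,N]$, at least one of which equals $N$. Take such a $Z$. Since $|X\cup Z|=Q=m-1$, we can add a site $z$ at scale $N+1$. Put $r=\lambda^{N+1}$.

We bound $P_{X,Z\cup z}$ by interpolating at the $Q$ points of $X\cup Z$. At the points of $X$ we use (9). At $z'\in Z$, put $Z'=(Z\cup z)\setminus z'$, so that $\omega(Z')\le\omega(Z)$. Equations (10), (9) and (13) give

$$\operatorname{rms}P_{X,Z\cup z}(z')\le\|P_{X,Z'}\|_{r_{z'}}+Cr_{z'}^\alpha\omega(Z')\le Cr_{z'}^\kappa G_{N+1}+Cr_{z'}^\alpha\omega(Z).$$

It follows from (7) that $\|P_{X,Z\cup z}\|_r\le Cr^\kappa G_{N+1}+Cr^\alpha\omega(Z)$. Combining this with (11) and $r^\kappa\|P^\circ\|_1\le C\|P\|_r$, we find

$$G_N\le CG_{N+1}+C_\lambda\lambda^{-n(b-1)D/2}\lambda^{-\gamma'N},\qquad\gamma'=D/2+\kappa-\alpha.$$

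Because $D\ge2$, we have $\gamma'>0$. Also $\sup_N\lambda^{\gamma'N}G_N$ is finite by (8). For large $\lambda$, the argument used for $A^*$ therefore gives

$$G_n\le C_\lambda\lambda^{-n(b-1)D/2-\gamma'n}=C_\lambda\lambda^{-(\gamma+\kappa)n}.$$

Inserting this into (13) with $r=\lambda^n$ proves (12). □

### 3.3 Necessity of the critical order

Let $\sigma=0$ and $\rho\ge1$. Take a family with zero defect and $u_\emptyset(0)=1$. It may be complex, since we can pass to its real part. Contracting all lengths by $\delta=\rho^{-1/D}$ gives a family of cost at most $C(\delta^{-2\nu}\mathcal E+\delta^D\mathcal M)$. By Proposition 1 and part (i),

$$\epsilon_m/\epsilon_{\rm GP}\ge c\,(\mathcal E+\mathcal M/\rho)^{-1}.\tag{14}$$

We therefore look for such families with arbitrarily small $\mathcal E$.

Suppose that $f$ has a bounded, rapidly decreasing Fourier transform, and put $f_t=t^\nu f(\cdot/t)$. For $t\le t'$, the inner product belonging to $[\cdot]$ satisfies

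$$|[f_t,f_{t'}]|\le(tt')^{\nu+D}\sup|\tilde f|\int|s|^{2\nu+D}|\tilde f(t's)|\,ds=C_f\,(t/t')^{\nu+D}.\tag{15}$$

For $R\ge1$ and an integer $L\ge1$, define $\chi_{R,L}=L^{-1}\sum_{l=0}^{L-1}\chi(\cdot/(2^lR))$. This equals $1$ for $|x|\le R$. Let $P$ have degree at most $\kappa$ and coefficients bounded by $|P|$. Applying (15) to each $f=e_a\chi$ gives

$$[P\chi_{R,L}]^2\le C|P|^2R^{-2(\nu-\kappa)}/L.\tag{16}$$

**The order $m=Q$, in any dimension.** Let $K\ge2$, and start from $u_\emptyset=\chi(\cdot/K)$, which has $[u_\emptyset]^2=CK^{-2\nu}$. Suppose that the levels below $j\le Q$ have been built with zero defect. Suppose also that, for some $R\ge K$, each $u_X$ built so far has $\|u_X\|_{\mathcal H}\le R$, is supported in the ball $\mathbb B_R$ of radius $R$, and is zero unless $X\subset\mathbb B_R$.

For $|X|=j$ put $s_X=-\sum_{X'\subsetneq X}u_{X'}$ and $\Delta(X)=|\det[e_a(x_i)]_{a,i\le j}|$. Given $0<\tau<1$ and $R'\ge R$, define

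$$u_X=\begin{cases}0,&X\not\subset\mathbb B_R,\\ s_X,&X\subset\mathbb B_R,\ \Delta(X)<\tau,\\ P_X\chi_{R',L},&X\subset\mathbb B_R,\ \Delta(X)\ge\tau,\end{cases}$$

where $P_X$ is the combination of $e_1,\dots,e_j$ that agrees with $s_X$ on $X$.

The new defects vanish. In the first case, $u_{X\setminus x}(x)=0$ for every $x\in X$ by the support conditions. In the other two cases, for $x\in X$,

$$v(x;X\setminus x)=\sum_{X'\subset X\setminus x}v(x;X')=\sum_{X'\subset X}u_{X'}(x)=0.$$

The determinant is a fixed nonzero homogeneous polynomial. On the unit cube, the set where a fixed nonzero polynomial has modulus below $\tau$ has volume at most $C\tau^c$ [15]. By scaling, the second case occupies a volume at most $CR^C\tau^c$. In the third case $|P_X|\le CR^C/\tau$, by Cramer's rule. By (16), level $j$ contributes to $\mathcal E$ at most

$$CR^C\big(\tau^c+\tau^{-2}R'^{-2(\nu-\kappa)}/L\big).$$

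Choose first $\tau$, then $R'$ and $L$, to make this at most $K^{-2\nu}$. The induction hypothesis then holds for the next level with a larger $R$.

We end with $\mathcal E\le CK^{-2\nu}$ and $\mathcal M<\infty$. As $K$ is arbitrary, (14) shows that the ratio diverges. If $\nu>\kappa$, we can take $L=1$ and keep every $R$, $R'$ and $1/\tau$ below a fixed power of $K$. Then $\mathcal M\le K^C$, and taking $K$ to be a small power of $\rho$ gives the bound $c\rho^c$. This proves (ii) for $D\ge2$.

**The order $m=m_*-1$ on the line.** Here $m=b+\kappa$, with $b=\lfloor2\nu\rfloor+1$. The extra obstruction is the function $\phi(x)=1/(1-ix)$, which is square integrable although its reciprocal has degree one. For $|X|=j$ put

$$u^t_X(x)=(-1)^j\,\phi(x/t)^{b-j}\prod_{x'\in X}\phi(x'/t).\tag{17}$$

This family has zero defect and $u^t_\emptyset(0)=1$. At the levels $j\ge b$ it consists of polynomials of degree at most $\kappa$.

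At a level $j<b$, the Fourier transform of $\phi^{b-j}$ is a multiple of $s^{b-j-1}e^{-2\pi s}1_{s>0}$, so (15) applies. Also $\int|\phi(x/t)|^2dx=\pi t$. Hence, for $t\le t'$,

$$\Big|\int_{|X|=j}[u^t_X,u^{t'}_X]\,dX\Big|\le C(tt')^{j/2-\nu}(t/t')^{\nu+1}.$$

Average (17) over the $N$ values $t=2^N,\dots,2^{2N-1}$. The levels below $b$ then contribute at most $C2^{-N\beta}/N$ to $\mathcal E$, where $\beta=2\nu-\lfloor2\nu\rfloor$.

Now multiply every member of the averaged family by $\chi_{R,L}$, with $R\ge4^N$. The defect remains zero and $\mathcal M$ becomes finite. For $j<b$ and $R''\ge t$ we have

$$\big[\phi(\cdot/t)^{b-j}\,(1-\chi(\cdot/R''))\big]\le CR''^{-\nu}.$$

Indeed, after rescaling by $R''$ this function vanishes on $[-1,1]$, and it and each of its derivatives are bounded by a constant times $1/|x|$. For the levels $j\ge b$ we use (16). Altogether,

$$\mathcal E\le C2^{-N\beta}/N+C4^{Nm}\big(R^{-2\nu}+R^{-2(\nu-\kappa)}/L\big).$$

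This can be made arbitrarily small. If $\nu>\kappa$, the choices $L=1$ and $R=2^{CN}$ give $\mathcal E\le C2^{-N\beta}/N$, with $\mathcal M$ at most exponential in $N$. Taking $N$ to be a small multiple of $\log\rho$ in (14) gives the stated bounds. The proof of Proposition 2 is complete. □

### 3.4 Smoother kernels

**Proposition 4** *Suppose that $S$ is bounded, is bounded away from zero near the origin, and decays faster than every power, as it does for the squared exponential kernel. Then $\mathcal R_m=\infty$ for every $m$.*

Proof: Let $\sigma=0$ and $\rho\ge1$. Use (17) in $\mathbb R^D$ with $t=1$ and $b=m+1$, taking for $\phi$ a real Schwartz function with $\phi(0)=1$ and sufficiently small bandwidth. The cost is at most $C_m\rho^m$, so $\epsilon_m\ge\rho^{-m}/C_m$. On the other hand, $\epsilon_{\rm GP}$ is monotone in $S$, so Proposition 2(i) gives $\epsilon_{\rm GP}=O(\rho^{-2\nu/D})$ for every $\nu$. □

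## 4 Approaching the GP Error at Large Order

So far we have compared errors up to a constant. To show that the constant tends to one, we compare order $m$ with exact GP regression on slightly fewer and slightly noisier data. We display the arguments of $\epsilon_{\rm GP}$ when they differ from $(\rho,\sigma^2,S)$.

**Proposition 5** *Let $S$ be bounded, $m>p\ge1$, $0<t<1$, $a\ge0$ and $\tau>0$. Put $K_t=2\sum_{j\ge0}t^j(j+1+p)^{p+1}$. Then*

$$\epsilon_m\le\Big[1+aK_t\frac{\sigma^2+\epsilon_p}{\rho}+t^{m-p}m^{p+1}\frac{\epsilon_p}{\tau}\Big]\ \epsilon_{\rm GP}\Big(t\rho,\ \sigma^2+\tau,\ \frac S{1+aS}\Big).\tag{18}$$

Proof: Take a family of order $m$ with $\mathcal N(u)\le1$. Put $J=m-p-1$ and let $j\le J$. For $|Z|=j+1$, the map $X\mapsto u_{Z\cup X}$ defines a family of order $p$. Call its cost $\mathcal N_Z$. Proposition 1 and translation invariance give $\sup_xu_Z(x)^2\le\epsilon_p\mathcal N_Z$.

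Integrating $\mathcal N_Z$ over $Z$ counts level $j+1+i$ of the original cost with multiplicity $\binom{j+1+i}{i}$, which is at most $(j+1+p)^p$ for $i\le p$. The measure $\rho\,dx\,d\mu(X)$ at level $j$ corresponds to $(j+1)\,d\mu(Z)$. Therefore

$$\rho\int_{|X|=j}\int u_{X\cup x}(x)^2\,dx\,d\mu\le(j+1+p)^{p+1}\epsilon_p.\tag{19}$$

Since $u_X(x)=v(x;X)-u_{X\cup x}(x)$, we also have

$$\rho\int_{|X|=j}\int u_X(x)^2\,dx\,d\mu\le2(j+1+p)^{p+1}(\sigma^2+\epsilon_p).\tag{20}$$

Let $\mathcal X'$ be Poisson with density $t\rho$. Let $U$ be the $\mathcal H$-valued function of $\mathcal X'$ whose Fock coefficients are $u_X$ for $|X|\le J$, and zero above. Then $\mathbb EU(0)=u_\emptyset(0)$. The Fock isometry and the Mecke formula give

$$\mathbb E\Big(\|U\|_{\mathcal H}^2+a\int U^2\Big)=\int_{|X|\le J}t^{|X|}\Big(\|u_X\|_{\mathcal H}^2+a\int u_X^2\Big)d\mu,$$

$$\mathbb E\sum_{x\in\mathcal X'}U(x)^2=\rho\int_{|X|<J}t^{|X|+1}\int v^2\,dx\,d\mu+\rho\,t^{J+1}\int_{|X|=J}\int u_X(x)^2\,dx\,d\mu .$$

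In the last term use $u_X(x)^2/(\sigma^2+\tau)\le v(x;X)^2/\sigma^2+u_{X\cup x}(x)^2/\tau$. By (19) and (20), the first expectation plus $(\sigma^2+\tau)^{-1}$ times the second is at most the bracket in (18).

The spectrum $S/(1+aS)$ has squared RKHS norm $\|U\|_{\mathcal H}^2+a\int U^2$. Apply (4) for this spectrum and noise $\sigma^2+\tau$, take square roots, and average using the Cauchy–Schwarz inequality. This bounds $u_\emptyset(0)^2$ by the right-hand side of (18). □

**Proposition 6** *Assume (5). Suppose also that $S$ is continuous and that $|s|^{2\nu+D}S(s)$ has a limit $S_\infty$ as $|s|\to\infty$, as is the case for Matérn kernels. Then $\mathcal R_m\to1$ as $m\to\infty$.*

Proof: By (3), increasing $S$ and $\sigma^2$ by at most a given factor increases $\epsilon_{\rm GP}$ by at most that factor. Rescaling space then shows that

$$\epsilon_{\rm GP}(t\rho,\sigma^2,S)\le\vartheta(t)\,\epsilon_{\rm GP}(\rho,\sigma^2,S),\qquad\vartheta(t)=\sup_s\frac{tS(t^{1/D}s)}{S(s)}.\tag{21}$$

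Our assumptions imply that $\vartheta(t)\ge1$, and that $\vartheta(t)\to1$ as $t\uparrow1$.

Put $p=m_*$, and take any sequence of triples $(m,\rho,\sigma^2)$ with $m\to\infty$. We must show that $\limsup\epsilon_m/\epsilon_{\rm GP}\le1$. After passing to subsequences there are three cases.

*Case 1: $\sigma^2/\epsilon_p$ stays bounded away from zero.* Use (18) with $a=0$ and $\tau=(1-t)\sigma^2$. The bracket tends to one, so the upper limit is at most $(2-t)\vartheta(t)$. Now let $t\uparrow1$.

*Case 2: $\rho\to0$.* Compactly supported functions are dense in $\mathcal H$, and any fixed compact set is free of inputs with probability tending to one. By (4), $\epsilon_{\rm GP}\to k(0)$, while $\epsilon_m\le k(0)$.

*Case 3: $\sigma^2/\epsilon_p\to0$ and $\ell=\rho^{-1/D}$ has a finite limit $\ell_0$.* Replace $\eta$ by $\ell^{-\nu}\eta(\ell\,\cdot)$, which preserves ratios of errors, and mark the rescaled quantities with a bar. The density becomes one, the spectrum becomes $S_\ell(s)=\ell^{-2\nu-D}S(s/\ell)$, and $\bar\sigma^2=\ell^{-2\nu}\sigma^2$. Proposition 2(i) gives

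$$\bar\epsilon_p\le C\max(1,\bar\sigma^2)^{2\nu/(2\nu+D)},$$

and shows that $\bar\epsilon_{\rm GP}$ stays bounded away from zero. Since $\bar\sigma^2/\bar\epsilon_p\to0$, we conclude that $\bar\sigma^2\to0$ and that eventually $\bar\epsilon_p\le C$.

Fix $a>0$. Define $S'$ by $1/S'=a+1/S_{\ell_0}$ if $\ell_0>0$, and by $1/S'=a+|s|^{2\nu+D}/S_\infty$ if $\ell_0=0$. The ratio of $a+1/S_\ell$ to $1/S'$ tends to one uniformly in $s$. For $\ell_0=0$, this follows by treating $|s|\le\sqrt\ell$ and $|s|>\sqrt\ell$ separately. For each fixed $\tau$, (18) now gives

$$\limsup\bar\epsilon_m\le(1+CaK_t)\,\epsilon_{\rm GP}(t,\tau,S').$$

As $\tau\downarrow0$, the infimum of (3) decreases to its noise-free value, so we may put $\tau=0$ on the right. Since $S'\le(1+o(1))S_\ell$, equation (21) gives $\epsilon_{\rm GP}(t,0,S')\le(1+o(1))\vartheta(t)\bar\epsilon_{\rm GP}$. The upper limit of the ratio is therefore at most $(1+CaK_t)\vartheta(t)$. Let $a\downarrow0$, and then $t\uparrow1$. □

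## 5 Summary and Conclusion

For Matérn priors, interactions among a bounded number of inputs close the gap between EK smoothing and GP regression, however dense or precise the data are. Order $m_*$ is necessary and sufficient for a bounded loss, and for any prescribed relative tolerance some fixed order meets it. In two or more dimensions $m_*$ is one more than the number of points that determine a polynomial of degree $\lfloor\nu\rfloor$. On the line the families (17) raise it by $\lfloor2\nu\rfloor$. For the squared exponential kernel the loss is unbounded at every order.

The proofs proceed by duality and assume that the input density is known. They do not supply closed-form weights or a fast algorithm. It also remains to find the value of $\mathcal R_{m_*}$ and the exact noise-free rates at the orders strictly between $1$ and $m_*$.
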